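\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[small]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf A Simple Hardness Proof for Schelling Games on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a Schelling game, agents of $k$ types occupy nodes of a graph. Stubborn agents never
move, while strategic agents jump to empty nodes whenever this raises the share of their
own type among their neighbors. Elkind, Gan, Igarashi, Suksompong and Voudouris showed that,
for each $k\ge 2$, equilibrium existence in these games is NP-complete, even when the
strategic agents all have one type. We give a shorter, self-contained proof of their
theorem, in which numerically calibrated gadgets are replaced by a counting argument.
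A small change to the reduction shows that $k-1$ stubborn agents suffice; in particular,
for two types, one stubborn agent is enough.
\end{abstract}

\section{Introduction}\label{sec:intro}
A family that moves in order to live among people like itself changes two neighborhoods,
the one it leaves and the one it joins, and so it may give other families a reason to move.
\citet{S71} showed that such chains of individual decisions can segregate a population.
A more basic question is whether there is any arrangement in which they come to a stop.

Following \citet{CLM18}, \citet{EGISV19} studied this question in a game played on a graph.
Some agents in their game are {\em stubborn} and stay at prescribed nodes. The others are
{\em strategic}: they jump to empty nodes so as to maximize the fraction of their neighbors
who share their type. The main complexity result of that paper (Theorem~4.1) says that,
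for any number $k\ge 2$ of types, it is NP-complete to determine whether an equilibrium
exists, and that this remains true when all strategic agents have the same type.

\subsection{Our contribution}
We give a simpler proof of this theorem in its full generality.

The proof of \citet{EGISV19} turns the search for a clique of size $s$ into a game on a
graph with three components. The first contains the input graph. The second absorbs exactly
$s-2$ strategic agents if there is no clique. The third, which contains $121$ stubborn
agents, keeps the remaining two strategic agents moving forever. To steer the agents from
one component to the next, the utilities are calibrated to form the chain
$$
\frac13<\frac{41}{121}<\frac{42}{122}<\frac{5}{12}<\frac12
<\frac12+\frac1{4s}<\frac12+\frac1{4s-6}.
$$

Our reduction needs neither the absorbing component nor the calibration. We join a new node
$y$ to the whole input graph. While $y$ is empty, each agent in the input graph can become
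adjacent to all the others by jumping to $y$, so these agents stay put only if they already
form a clique. To keep $y$ empty, it is enough to attach $s$ leaves to it and to provide one
more attractive node elsewhere. The only arithmetic we use is that $f/(f+k-1)$ increases
with $f$ and is less than $1$, and the argument covers all values of $k$ at once.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:complexity} contains the
whole proof. In Section~\ref{sec:extensions} we lower the number of stubborn agents, which
grows with $s$ in the original reduction, to $k-1$.

\subsection{Other related work}
The hardness theorem also appears in the journal article of \citet{AEGISV21}; our comparison
and the theorem numbers we quote refer to the arXiv version of \citet{EGISV19}.
\citet{KBFN21} proved NP-hardness for two types without any stubborn agents. Their games have
strategic agents of both types, so their result does not cover the restriction considered here.

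Several of our ingredients have been used before. From \citet{EGISV19} we take the choice of
{\sc Clique} as the starting problem, the stubborn enemy adjacent to the whole input graph
(used for welfare maximization in their Theorem~4.2), and the observation that an empty leaf
next to a friend offers utility $1$ (used in their Theorem~3.2). The cycle of improving moves
that underlies our construction is of the same kind as the one in their third component.
\citet[Theorem~2]{DESV26} use nodes adjacent to all other nodes to force a clique in a
different problem, namely envy-free allocation under anonymous preferences. The new point here
is the way these ingredients are combined: a count of the leaves keeps $y$ empty in every
equilibrium, whatever the input graph is.

\section{The Model}\label{sec:model}
We use the model of \citet{EGISV19}. A {\em $k$-typed Schelling game} has $n$ agents, divided
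into $k\ge 2$ nonempty {\em types}, and a simple undirected graph $G=(V,E)$ with $|V|>n$, called
the {\em topology}. Two distinct agents are {\em friends} if they have the same type, and
{\em enemies} if they do not. Every agent is either {\em strategic} or {\em stubborn}, and the
game prescribes distinct nodes for the stubborn agents.

An {\em assignment} places the agents on distinct nodes, with every stubborn agent on her
prescribed node. Suppose that the nodes adjacent to a strategic agent hold $f$ of her friends
and $e$ of her enemies. Her {\em utility} is then $f/(f+e)$, which is read as $0$ when $f=0$.
An assignment is an {\em equilibrium} if no strategic agent can strictly raise her utility by
jumping to an empty node while everybody else stays in place.

\section{Computational Complexity}\label{sec:complexity}
An instance of {\sc Clique} consists of a graph $H=(X,Y)$ and an integer $s\ge 2$, and asks
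whether $H$ has $s$ pairwise adjacent nodes. This problem is NP-complete \citep{K72}, which is
the only outside result that we need.

\begin{theorem}[\citealp{EGISV19}]\label{thm:main}
Fix $k\ge 2$. Deciding whether a $k$-typed Schelling game has an equilibrium is
{\em NP}-complete, and it remains so for games whose strategic agents all have the same type.
\end{theorem}

\begin{figure}[t]
\centering
\begin{tikzpicture}[
  one/.style={circle,draw,minimum size=7mm},
  many/.style={rectangle,rounded corners,draw,align=center,minimum height=10mm,font=\small}]
\node[many] (L) at (-2.5,0) {$L$\\ $s$ leaves};
\node[one] (y) at (0,0) {$y$};
\node[many] (X) at (2.5,0) {$X$\\ the graph $H$};
\node[one] (z) at (5,0) {$z$};
\node[many,fill=gray!20] (P) at (7.8,0) {$P$\\ $s+1$ friends};
\node[many,fill=gray!20] (W) at (2.5,1.9) {$W$\\ $k-1$ enemies};
\draw (L)--(y) (y)--(X) (z)--(P) (W)--(y) (W)--(X) (W)--(z);
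\end{tikzpicture}
\caption{The reduction in Theorem~\ref{thm:main}. A line stands for all edges between its two
ends. The shaded sets hold the stubborn agents.}
\label{fig:reduction}
\end{figure}

\begin{proof}
The problem is in NP, since an assignment can be verified by examining at most $n|V|$ jumps.

For hardness, take an instance $H=(X,Y)$, $s\ge 2$ of {\sc Clique}. Call one of the types
{\em red}. Our game has $s+1$ strategic agents, all of them red. Its topology, shown in
Figure~\ref{fig:reduction}, is obtained by adding to $H$:
\begin{itemize}
\item a node $y$ adjacent to all nodes of $X$, and a set $L$ of $s$ leaves attached to $y$;
\item a node $z$, and a set $P$ of $s+1$ nodes attached to $z$, each holding a stubborn red agent;
\item a set $W$ of $k-1$ nodes, each adjacent to all nodes of $U=X\cup\{y,z\}$; the set $W$
holds one stubborn agent of each type other than red.
\end{itemize}
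The construction takes polynomial time. The strategic agents choose among the $|X|+s+2$ nodes
of $U\cup L$, so there are more nodes than agents. Their utilities are as follows.
\begin{itemize}
\item In $L$, an agent gets $1$ if $y$ is occupied, and $0$ otherwise.
\item In $U$, an agent adjacent to $f$ friends gets $f/(f+k-1)$, which is strictly increasing
in $f$ and less than $1$. At $z$ we have $f=|P|>s$. In $X\cup\{y\}$, all her adjacent friends
are strategic agents located in $X\cup\{y\}$, so $f\le s$. Hence $z$ is always strictly better
than any other node of $U$.
\end{itemize}

Suppose that $H$ has a clique of size $s$. Place $s$ strategic agents on it and the last one
on $z$. As $y$ is empty, nobody gains by jumping to $L$. Nobody gains by jumping to
$X\cup\{y\}$ either: the agent at $z$ has the best node of $U$, and each agent on the clique is
already adjacent to all other agents in $X\cup\{y\}$. Thus, this assignment is an equilibrium.

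Conversely, consider any equilibrium.
\begin{description}
\item[Node $z$ is occupied.] Since $|L|=s$, one of the $s+1$ strategic agents is in $U$.
If $z$ were empty, she would gain by jumping there.

\item[Node $y$ is empty.] Otherwise, at most $s-1$ agents are in $L$. The agent at $z$ could
then jump to an empty node of $L$ and raise her utility to $1$.

\item[The other $s$ strategic agents form a clique in $H$.] They are all in $X\cup L$, so each
of them would be adjacent to $s-1\ge 1$ friends after jumping to $y$. Hence none of them is
in $L$, where the utility is $0$. So they are all in $X$, and, since none of them gains by
jumping to $y$, each is already adjacent to the other $s-1$.
\end{description}
Therefore, the game has an equilibrium if and only if $H$ has a clique of size $s$.
\end{proof}

\section{Variants and Extensions}\label{sec:extensions}
If all strategic agents have the same type, then each of the other $k-1$ types contains a
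stubborn agent. We now show that no further stubborn agents are needed. Replacing stubborn
agents by strategic ones that the topology holds in place is an idea we owe to
\citet{KBFN21}; in our game, one large clique achieves this.

\begin{corollary}\label{cor:few}
Fix $k\ge 2$. Deciding whether a $k$-typed Schelling game has an equilibrium is
{\em NP}-complete even if one type consists of strategic agents only and every other type
consists of a single stubborn agent.
\end{corollary}

\begin{proof}
In the game above, enlarge $P$ to $m=|U\cup L|$ nodes, each adjacent to $z$ and holding a
stubborn red agent, and make $P$ a clique. Call this game $I$. The proof of
Theorem~\ref{thm:main} works whenever $|P|>s$, and edges inside $P$ play no role in it, so $I$
has an equilibrium if and only if $H$ has a clique of size $s$. Let $I'$ be the game obtained
from $I$ by declaring all $m+s+1$ red agents strategic.

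If an assignment of $I'$ fills $P$, the agents in $P$ have utility $1$, and the other red agents
have the same utilities and possible jumps as in $I$. Hence, up to renaming the red agents,
the equilibria of $I'$ that fill $P$ are exactly the equilibria of $I$.

It remains to see that every equilibrium of $I'$ fills $P$. The number of red agents exceeds
both $|U\cup L|=m$ and $|P\cup L|=m+s$, so there is a red agent in $P$ and a red agent in $U$.
If $P$ had an empty node, the latter agent could jump there and raise her utility to $1$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
We have seen that the hardness of equilibrium existence in Schelling games does not rely on
finely tuned utilities. It already arises when each available node is adjacent either to all
enemies or to none, and, for two types, when there is just one enemy. Our argument does use the
fact that this enemy has a prescribed location. We leave open whether the theorem of
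\citet{KBFN21}, in which nobody is stubborn, has an equally short proof.

\end{document}
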